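# T2-HC: a test with asymptotically oracle power for sparse linear gene pathways with a few hidden confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Graph-informed tests for differentially expressed pathways assume that the genes have independent errors once their parents are accounted for. Batches, cell composition and unmeasured regulators violate this assumption. We ask whether the power gained from the pathway survives such confounding.

**Results:** We consider a linear structural equation model with Gaussian errors on a known directed acyclic graph with $p$ genes and in-degree at most $d$. It is perturbed by $r$ hidden confounders that have the same distribution in both groups. We construct a permutation test, T2-HC, whose level is controlled in finite samples whether or not this model holds. Under the model, its power is asymptotically at least that of the $\chi^2$ test that knows the covariance matrix, uniformly over all mean differences, edge weights and error variances. With $n$ subjects, this requires that $p\ge\sqrt n$ and that $d$, $r$, $\log p$, the group imbalance and the logarithm of the largest loading-to-noise ratio be at most a small fixed power of $n$. The confounders need not be strong, pervasive, Gaussian or identifiable. For fixed $r$ the test runs in polynomial time. Some restriction on $d$ and $r$ is necessary: when $rd\ge 2n$, there are pathways on which no test attains the oracle power uniformly, even with polynomially bounded loadings.

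**Supplementary information:** All proofs follow the main text.

## 1 Introduction

Pathway databases record which genes regulate which. A test for differential expression can use this information to account for correlation among far more genes than there are subjects. Expression data, however, also carry shared variation that no database records.

Suppose we observe $p$ genes on $n=n_1+n_2$ subjects from two groups with means $\mu_1,\mu_2$ and common covariance $\Sigma$, and wish to test $H_0:\mu_1=\mu_2$. Put
$$N=\frac{n_1n_2}{n},\qquad y=\sqrt N(\bar x^{(1)}-\bar x^{(2)}),\qquad \lambda=N(\mu_1-\mu_2)^\top\Sigma^{-1}(\mu_1-\mu_2).$$
An oracle who knows $\Sigma$ rejects for large $y^\top\Sigma^{-1}y$. For Gaussian data, its power at level $\alpha$ as $p\to\infty$ is
$$\Phi\big(\lambda/\sqrt{2p}-z_\alpha\big)+o(1),\qquad z_\alpha=\Phi^{-1}(1-\alpha).\tag{1}$$
No level-$\alpha$ test has larger worst-case power at a given $\lambda$ (Lehmann and Romano, 2005, Chapter 8). We call (1) the oracle power. Hotelling's test attains it when $p=o(n)$. The high-dimensional tests of Bai and Saranadasa (1996) and Chen and Qin (2010) use Euclidean distance and can fall far short of it.

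One line of work uses known structure (Jacob et al., 2012; Li et al., 2017; Yang et al., 2024). Our starting point is the T2-DAG test of Jin and Wang (2021), which regresses each gene on its parents in a directed acyclic graph (DAG). Its theory excludes hidden confounders and, for connected pathways, needs $p=o(n^2)$. Jin and Wang examine confounding by simulation and leave its treatment open. The exclusion matters: with no edges and one confounder as strong as the noise, their statistic has null fluctuations of order $p$ instead of $\sqrt p$.

A second line treats latent factors without a pathway (Ma et al., 2015; Aoshima and Yata, 2018; Wang and Xu, 2018). The closest result we know is that of Wang (2026). It attains the known-covariance power with $o(\sqrt n)$ dominant components, provided the rest of the spectrum is bounded above and below and the shift is orthogonal to those components. A pathway need not have such a spectrum even without confounding. Surrogate variable methods estimate the confounders and use them as covariates (Leek and Storey, 2007), with theory for strong factors (Wang et al., 2017). Graphical models with latent variables are usually estimated under incoherence and eigenvalue conditions (Chandrasekaran et al., 2012; Frot et al., 2019).

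The two adjustments cannot simply be applied in turn. Let $w$ be a confounder, let $x_j=\kappa w+\epsilon_j$ for every gene with $\kappa$ large, and let the DAG be a union of many stars. Regressing a leaf $j$ on its hub $k$ leaves approximately $\epsilon_j-\epsilon_k$. One confounder has become as many factors as there are hubs, possibly far more than $n$. Theorem 3 shows that parents and confounders interact for every test, not only for this procedure.

We prove that the oracle power is nevertheless attainable in the linear model with Gaussian errors. In particular, fix the in-degree and the number of confounders, and let the groups have comparable sizes. Then T2-HC attains (1) in polynomial time whenever $p\ge\sqrt n$ and both $p$ and the loading-to-noise ratios are at most $\exp(n^{c})$, for a small absolute constant $c>0$. Nothing is assumed about the edge weights, the error variances or the direction of the shift.

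The test never identifies the confounders. It grows a small space of covariates that absorbs almost all of their effect on the nodewise regressions. It then minimizes a bias-corrected T2-DAG statistic over the unobserved group contrast of these covariates. Helly's theorem, used once in each direction, shows that this minimization removes the confounding and retains the signal. The first step borrows maximum-volume bases (Awerbuch and Kleinberg, 2008) and the idea of greedily fitting more directions than the true rank (Bhaskara et al., 2021).

## 2 Methods

Label the genes in a topological order of the DAG. Let $S_j$ be the parent set of gene $j$, with $|S_j|\le d$. For a gene set $J$, put $S_J=\bigcup_{j\in J}S_j$ and $F_J=J\cup S_J$. We write $\|\cdot\|$ for Euclidean and operator norms and $P_V$ for orthogonal projection onto a subspace $V$.

Subject $i$ in group $l$ has expression vector $x_i=\mu_l+z_i$, where
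$$z_i=Q^\top z_i+C^\top w_i+\epsilon_i.\tag{2}$$
Here $w_i\in\mathbb R^r$ is unobserved, $r\ge1$, and $C=(c_1,\dots,c_p)$ is $r\times p$. This is the model in the confounding simulations of Jin and Wang (2021).

**Assumption 1.** The entry $q_{kj}$ of $Q$ vanishes unless $k\in S_j$. The $\epsilon_i$ are i.i.d. $N(0,R)$ with $R=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$ and all $\sigma_j>0$.

**Assumption 2.** The $w_i$ are i.i.d. with mean zero and identity covariance, and are independent of the errors. The loadings satisfy $\max_j\|c_j\|/\sigma_j\le\kappa$, where $\kappa\ge1$.

Thus $\Sigma=(I-Q^\top)^{-1}(R+C^\top C)(I-Q)^{-1}$. The test is given the DAG and the upper bounds $r$ and $\kappa$. Define
$$L=d+r+n/N+\log(np\kappa).$$

**Assumption 3.** $p\ge\sqrt n$ and $L\le n^{\gamma}$, where $\gamma>0$ is a sufficiently small absolute constant.

For smaller $p$, Hotelling's test is available.

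Let $X$ be the $n\times p$ data matrix. Let $u\in\mathbb R^n$ equal $\sqrt N/n_1$ on group 1 and $-\sqrt N/n_2$ on group 2, so that $y=X^\top u$. Put $\nu=n-2$ and fix an $n\times\nu$ matrix $O$ with orthonormal columns orthogonal to $\mathbf 1$ and $u$. The within-group residuals are $Z=O^\top X$, with columns $Z_j$. The statistic is built in three steps.

**Step 1: the adjustment space.** For a subspace $V\subseteq\mathbb R^\nu$, let $P_j^V$ project onto the orthogonal complement of $\mathrm{span}(Z_{S_j})+V$. Let $\nu_j^V$ be its rank, and let $\rho_j^V=P_j^VZ_j/\|P_j^VZ_j\|$ be the normalized residual of gene $j$. For $V\subseteq V'$, define
$$M(V)=\sum_j\Big(\rho_j^V\rho_j^{V\top}-\frac{P_j^V}{\nu_j^V}\Big),\qquad G(V,V')=\sum_j\Big(\frac{\nu_j^{V'}}{\nu_j^V}-\|P_j^{V'}\rho_j^V\|^2\Big).$$
The gain $G$ measures how much more $V'$ explains than would be expected by chance. To *round* a unit vector is to replace it by a nearest point of $h\mathbb Z^\nu$, where $h=e^{-10L}$.

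Start from $V=\{0\}$ and perform $\lceil L^7\rceil$ rounds. In each round, for every gene set $J$ with $|J|\le r$:

1. Form $V_J$ by adding to $V$ the rounded Gram–Schmidt basis of $\mathrm{span}\{(I-P_V)Z_{S_J}\}$.
2. Form $V_J'$ by adding to $V_J$ a rounded unit eigenvector for the largest eigenvalue of $M(V_J)$.

Then replace $V$ by the $V_J'$ that maximizes $G(V,V_J')$. Call the final space $\widehat V$. It depends only on $Z$, and $\dim\widehat V+1\le L^9$.

**Step 2: the plausible contrasts.** Least squares predicts an entry of $y$ by a weighted sum of the rows of $Z$. Specifying the unobserved contrast of the covariates amounts to specifying the projection $v\in\widehat V$ of the weight vector. For $|J|\le r+1$, let
$$\Lambda_J(v)=\min\{\|\ell\|^2:\ Z_{F_J}^\top\ell=y_{F_J},\ P_{\widehat V}\ell=v\},\qquad \mathcal C(t)=\{v\in\widehat V:\max_{|J|\le r+1}\Lambda_J(v)\le t\}.$$
The minimizer is affine in $v$, so $\Lambda_J$ is a convex quadratic. Let $H_J$ be the matrix of its quadratic part, and note that $H_\emptyset=I$.

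Put $a=L^{25}/\nu$. We enclose $\mathcal C(a)$ in an ellipsoid. Start with $\mathcal J=\{\emptyset\}$ and pass once through the sets $J$, adding $J$ to $\mathcal J$ whenever $H_J\not\preceq\sum_{J'\in\mathcal J}H_{J'}$. Then set
$$\mathcal E=\Big\{v\in\widehat V:\sum_{J\in\mathcal J}\Lambda_J(v)\le|\mathcal J|a\Big\}.$$

**Step 3: the statistic.** We drop the superscript $\widehat V$. Let $\ell_j(v)$ be the shortest vector with $Z_{S_j}^\top\ell=y_{S_j}$ and $P_{\widehat V}\ell=v$. With $s_j^2=\|P_jZ_j\|^2/(\nu_j-2)$, define
$$U(v)=\sum_{j=1}^p\left\{\frac{(y_j-\ell_j(v)^\top Z_j)^2}{s_j^2}-\|\ell_j(v)\|^2\right\}.\tag{3}$$
If $\widehat V$ were $\{0\}$, the first terms would sum to the $\chi^2$ statistic of Jin and Wang, whose variance normalization we use. The second terms remove the bias due to estimated coefficients. Finally, let
$$U=\min_{v\in\mathcal E}U(v),\qquad T=\frac{U-p}{\sqrt{2p}}.$$
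We set $U=\infty$ if $\mathcal E$ is empty, if $\mathcal E\not\subseteq\mathcal C(9|\mathcal J|a)$, or if some step is undefined.

The first result gives the null distribution and power of $T$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. As $n\to\infty$, uniformly over the DAGs, parameters and confounder distributions that they allow:*

*(a) under $H_0$, $T$ converges in distribution to $N(0,1)$;*

*(b) for every fixed $t$, $\ \mathbb P(T>t)\ge\Phi(\lambda/\sqrt{2p}-t)-o(1)$, uniformly in $\mu_1,\mu_2$.*

We calibrate by permutation so that the level does not depend on the model. After a permutation, the true group label acts as one more hidden confounder. We therefore let $T^*$ be the statistic $T$ computed with $(r+1,2n\kappa)$ in place of $(r,\kappa)$. For independent uniform row permutations $\pi_1,\dots,\pi_m$, the T2-HC test rejects if
$$\frac{1+\#\{k:T^*(\pi_kX)\ge T^*(X)\}}{m+1}\le\alpha.$$

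**Theorem 2.** *Fix $\alpha\in(0,1)$.*

*(a) If the rows of $X$ are i.i.d. from any distribution, T2-HC rejects with probability at most $\alpha$.*

*(b) Under Assumptions 1–3, as $n,m\to\infty$, its power is at least $\Phi(\lambda/\sqrt{2p}-z_\alpha)-o(1)$, with the same uniformity as in Theorem 1.*

Gaussian confounders are allowed, so by (1) this bound cannot be improved.

If the confounders were observed, each regression would have only $d+r$ covariates. When they are hidden, the product $rd$ matters.

**Theorem 3.** *Let $n\to\infty$, $rd\ge2n$, $p\ge rd+r+1$ and $\lambda_0=o(\kappa^2/r)$. There is a DAG of in-degree $d$ for which, under Assumptions 1–2 with Gaussian confounders, every level-$\alpha$ test has worst-case power at most $\alpha+o(1)$ over the alternatives with $\lambda\ge\lambda_0$.*

For example, take balanced groups, $d=r=\lceil\sqrt{2n}\rceil$ and $p=\kappa=\lambda_0=n^2$. The oracle power then tends to one, so $\gamma$ cannot exceed $1/2$. Drton et al. (2019) found a related accumulation of parents in the sample size needed for the likelihood of a path diagram to be bounded.

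**Remark 1.** Computing $T$ takes $O(L^7p^{r+1})$ least-squares problems, symmetric eigenvalue problems and optimizations of a quadratic over an ellipsoid, all in dimension at most $n$. The last are trust-region problems, which are tractable even when nonconvex (Moré and Sorensen, 1983). For fixed $r$ and, say, $m=n$, the test therefore runs in polynomial time.

**Remark 2.** Model (2) also covers unmeasured genes inside the pathway. Suppose $r$ nodes of a Gaussian DAG with in-degree $d$ are unobserved. Substituting their equations gives (2) with in-degree at most $d(r+1)$, the confounders being their standardized errors. The theorems apply when the resulting model satisfies Assumption 3.

## 3 Discussion

Within the range of Assumption 3, hidden confounders cost nothing to first order relative to knowing $\Sigma$. The range includes confounders that are too weak to detect, that affect only a few genes, or that nearly coincide with a parent gene.

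The result is asymptotic. We have not optimized the powers of $L$, the resulting $\gamma$ is very small, and we report no simulations. The stated tuning is not a recommendation for samples of practical size. Without confounding, the theory of Jin and Wang (2021) permits larger in-degrees than ours.

Several questions remain. Theorem 3 suggests that $(r+1)(d+1)=o(n)$, up to logarithms, may be the right condition, but we do not prove this. Our power analysis needs Gaussian errors and a DAG that contains the true edges. It also needs the bound on $\log\kappa$, because rounding is what prevents $\widehat V$ from fitting the errors of many genes at once. Finally, we test equality of means. Testing for direct effects when the confounders themselves differ between the groups is a different problem.

## Supplementary Material: Proof of Theorems

Throughout, $K$ is a positive absolute constant that may change from line to line. We write $A\lesssim B$ or $A=\tilde O(B)$ for $|A|\le L^KB$. The constant $\gamma$ is chosen last, so that each of the finitely many powers $L^K$ below is at most $n^{1/16}$. Note that $L\ge\log n\to\infty$. "With high probability" (w.h.p.) means with probability tending to one uniformly.

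We use three standard facts.

- **Helly's theorem.** A finite family of convex sets in $\mathbb R^k$ has a common point if every subfamily of at most $k+1$ sets does.
- **Poisson mixtures.** A noncentral $\chi^2_k(t)$ variable is distributed as $\chi^2_{k+2\Pi}$ with $\Pi\sim\mathrm{Poisson}(t/2)$.
- **Concentration.** Lipschitz functions of Gaussian vectors are sub-Gaussian, and sub-Gaussian and sub-exponential variables obey the usual moment generating function bounds (Vershynin, 2018).

The statistic is unchanged by rescaling genes, so assume $\sigma_j=1$. Let $\widetilde W$ have rows $w_i^\top$. Put $W=O^\top\widetilde W$, $w_0=\widetilde W^\top u$ and $\theta=\sqrt N(I-Q^\top)(\mu_1-\mu_2)$. Then
$$Z_j=Z_{S_j}q_j+Wc_j+E_j,\qquad y_j=y_{S_j}^\top q_j+w_0^\top c_j+\theta_j+e_j.\tag{S1}$$
Here $q_j=(q_{kj})_{k\in S_j}$, and the $E_j\sim N(0,I_\nu)$ and $e_j\sim N(0,1)$ are independent of each other and of $\widetilde W$. Moreover,
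$$\lambda=\theta^\top(I+C^\top C)^{-1}\theta=\min_{t\in\mathbb R^r}\{\|\theta-C^\top t\|^2+\|t\|^2\}.\tag{S2}$$

The proof of Theorem 1 uses only that the rows of $\widetilde W$ are exchangeable, are independent of the errors, and satisfy $\mathbb E\|w_i\|^2\le r$. These conditions give $\mathbb E\|W\|^2\le nr$ and $\mathbb E\|w_0\|^2\le2r$. Hence w.h.p.
$$\|W\|^2\le nL^2,\qquad\|w_0\|\le L,\qquad\max_j\|E_j\|^2\le2\nu,\qquad\max_je_j^2\le4L.\tag{S3}$$

Let $\mathcal F_j=\sigma(\widetilde W,e,E_1,\dots,E_j)$, and write $\mathbb E_{j-1}$ for expectation given $\mathcal F_{j-1}$. Let $\mathcal N$ be the set of points of $h\mathbb Z^\nu$ with norm at most 2. Let $\mathcal S$ be the family of subspaces spanned by at most $L^9$ such points. Every space considered in Step 1 lies in this nonrandom family, and $\log|\mathcal S|\lesssim\nu$. Given $W$, the matrix $Z$ has a density, so Steps 1–3 are almost surely well defined.

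For $V\in\mathcal S$, we measure the remaining confounding by
$$f_j^V=P_j^VWc_j,\qquad\phi_j^V=\|f_j^V\|^2/\nu,\qquad\Psi(V)=\sum_j\min(1,\phi_j^V).$$
For fixed $V$, both $P_j^V$ and $f_j^V$ are $\mathcal F_{j-1}$-measurable, and $\nu-\nu_j^V\lesssim1$.

**Lemma 1.** *Consider at most $\exp(L^K\nu)$ adapted sequences $(D_j)$. Suppose each satisfies*
$$|D_j-\bar D_j|\lesssim\zeta_j^2/\nu+\zeta_j\sqrt{\tau_j/\nu},$$
*where $\bar D_j$ and $\tau_j\ge0$ are predictable, $\zeta_j\ge0$, and $\mathbb E_{j-1}\exp(\zeta_j^2/L^K)\le2$. Then w.h.p. all the sequences satisfy*
$$\sum_j(D_j-\mathbb E_{j-1}D_j)\lesssim n^{-1/8}\Big(\sqrt p+\sum_j\tau_j\Big).$$

*Proof.* Split $D_j-\bar D_j$ into two parts dominated by the two terms of its bound. Conditionally, the first is sub-exponential and the second is sub-Gaussian. By the Cauchy–Schwarz inequality,
$$\log\mathbb E_{j-1}\exp\{t(D_j-\mathbb E_{j-1}D_j)\}\lesssim t^2(\nu^{-2}+\tau_j/\nu)\quad\text{for }|t|\le\nu/L^K.$$
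Take $t=\pm\nu n^{1/8}p^{-1/2}$, so that $|t|\le\nu n^{-1/8}$. Markov's inequality for the exponential supermartingale and a union bound show that w.h.p. every sum is
$$\lesssim\frac{\nu}{|t|}+|t|\Big(\frac p{\nu^2}+\frac1\nu\sum_j\tau_j\Big).$$
This gives the claim. ∎

The next lemma shows that Step 1 succeeds.

**Lemma 2.** *W.h.p., $\Psi(\widehat V)\lesssim n^{-1/8}\sqrt p$.*

*Proof.* We first compare $G$ and $M$ with the noiseless quantities
$$\bar G(V,V')=\sum_j\frac{\phi_j^V-\phi_j^{V'}}{1+\phi_j^V},\qquad\bar M(V)=\sum_j\frac{f_j^Vf_j^{V\top}}{\nu+\|f_j^V\|^2}.$$
Fix $V\in\mathcal S$ and drop the superscript. Let $A_j=P_jA_jP_j\succeq0$ be predictable with $\mathrm{tr}A_j\lesssim1$.

We have $\rho_j=(f_j+P_jE_j)/\|f_j+P_jE_j\|$. Rotational symmetry about $f_j$ gives
$$\mathbb E_{j-1}\rho_j\rho_j^\top=\beta_j\frac{f_jf_j^\top}{\|f_j\|^2}+(1-\beta_j)\frac{P_j}{\nu_j},$$
with $\beta_j=0$ if $f_j=0$. In a direction of the range of $P_j$ orthogonal to $f_j$, the second moment is $\mathbb E(\nu_j+2\Pi)^{-1}$, where $\Pi\sim\mathrm{Poisson}(\|f_j\|^2/2)$. Therefore
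$$\beta_j=\mathbb E\frac{2\Pi}{\nu_j+2\Pi}=\mathbb E\frac{\|f_j\|^2}{\nu_j+2+2\Pi}.$$
Jensen's inequality, applied to each expression, places $\beta_j$ between $\|f_j\|^2/(\nu_j+2+\|f_j\|^2)$ and $\|f_j\|^2/(\nu_j+\|f_j\|^2)$. With $\bar\rho_j=f_j/\sqrt{\nu+\|f_j\|^2}$, it follows that
$$\mathbb E_{j-1}\rho_j^\top A_j\rho_j-\frac{\mathrm{tr}A_j}{\nu_j}=\bar\rho_j^\top A_j\bar\rho_j+\tilde O\Big(\frac{\min(1,\phi_j)}{\nu}\Big).$$

For the fluctuations, put $\xi_j=\sqrt{\nu+\|f_j\|^2}-\|f_j+P_jE_j\|$. Then
$$\rho_j-\bar\rho_j=\frac{P_jE_j+\xi_j\rho_j}{\sqrt{\nu+\|f_j\|^2}}.$$
Hence $\|A_j^{1/2}(\rho_j-\bar\rho_j)\|\lesssim\zeta_j/\sqrt\nu$ with $\zeta_j=\|A_j^{1/2}E_j\|+|\xi_j|$. Gaussian concentration gives the required tail bound for $\zeta_j$. Since $\|\bar\rho_j\|^2\le\min(1,\phi_j)$, Lemma 1 applies to $D_j=\rho_j^\top A_j\rho_j$ with $\tau_j=\min(1,\phi_j)$.

Use it with $A_j=P_j^V-P_j^{V'}$, and with $A_j=P_j^Vtt^\top P_j^V$ for $t\in\mathcal N$. The set $\mathcal N$ approximates every unit vector within $h\sqrt\nu$. So w.h.p., for all $V\subseteq V'$ in $\mathcal S$,
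$$|G(V,V')-\bar G(V,V')|+\|M(V)-\bar M(V)\|\le\delta\{\sqrt p+\Psi(V)\},\qquad\delta=L^Kn^{-1/8}.\tag{S4}$$

Now assume (S3) and (S4). Consider a round that starts at a space $V$ with $\Psi=\Psi(V)\ge L^5\delta\sqrt p$. The error $\Delta=\delta(\sqrt p+\Psi)$ is at most $2\Psi/L^5$. The set $I=\{j:\phi_j\ge1/p\}$ satisfies $\sum_{j\in I}\phi_j/(1+\phi_j)\ge\Psi/4$.

Among the vectors $c_j/\|f_j\|$, $j\in I$, choose a basis of their span with maximal volume, and let $J$ index it. Then $|J|\le r$. By Cramer's rule, each of these vectors is a combination of the basis with coefficients in $[-1,1]$.

For $i\in J$, the vector $Wc_i-f_i$ lies in $V+\mathrm{span}(Z_{S_J})$ and has norm at most $\|Wc_i\|$. Allowing for rounding,
$$\mathrm{dist}(Wc_i,V_J)\le\|f_i\|+h\sqrt{\nu rd}\,\|Wc_i\|\le2\|f_i\|.$$
Thus $t_j=(I-P_{V_J})Wc_j$ satisfies $\|t_j\|\le2r\|f_j\|$ for all $j\in I$. All the $t_j$ lie in one subspace $\mathcal T$ of dimension at most $r$.

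Write $f_j'=f_j^{V_J}$, and call $j$ *persistent* if $\|f_j'\|\ge\|f_j\|/2$. Let $\Psi_1$ and $\Psi_2$ be the sums of $\phi_j/(1+\phi_j)$ over the persistent and the nonpersistent members of $I$. Since $t_j^\top f_j'=\|f_j'\|^2$, every persistent $j\in I$ has $\|P_{\mathcal T}f_j'\|\ge\|f_j\|/(8r)$. Taking the trace over $\mathcal T$ gives $\lambda_{\max}\{\bar M(V_J)\}\ge\Psi_1/(64r^3)$. By (S4), the rounded eigenvector $t$ added to $V_J$ satisfies
$$t^\top\bar M(V_J)t\ge\Psi_1/(64r^3)-3\Delta.$$

Adding $t$ lowers $\|f_j'\|^2$ by at least $(t^\top f_j')^2/2$. So for persistent $j$, the $j$th term of $\bar G(V,V_J')$ is at least one eighth of the $j$th term of $t^\top\bar M(V_J)t$. For nonpersistent $j$ it is at least $\frac34\phi_j/(1+\phi_j)$, which implies the same comparison. Consequently,
$$\bar G(V,V_J')\ge\max\Big\{\tfrac18t^\top\bar M(V_J)t,\ \tfrac34\Psi_2\Big\}\ge\frac{\Psi}{4096r^3}-\Delta.$$
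By (S4), the space $V^+$ actually selected loses at most $2\Delta$ more. Hence $\bar G(V,V^+)\ge\Psi/L^4$ for large $n$.

Finally, let $\Xi(V)=\sum_j\log(1+\phi_j^V)$. By (S3), $\Psi(V)\log2\le\Xi(V)\le3L\Psi(V)$. Also $\Xi(V)-\Xi(V^+)\ge\bar G(V,V^+)$, so the round multiplies $\Xi$ by at most $1-1/(3L^5)$. Initially $\Xi\le3Lp$, and $\lceil L^7\rceil$ such rounds would bring it below one. Thus $\Psi$ falls below $L^5\delta\sqrt p$ at some stage, and it never increases. ∎

We next turn to Step 2.

**Lemma 3.** *(a) W.h.p., $\|H_J\|\le\exp(L^K)$ for all $|J|\le r+1$, and $|\mathcal J|\lesssim1$.*

*(b) If $\mathcal C(a)\neq\emptyset$, then $\mathcal C(a)\subseteq\mathcal E\subseteq\mathcal C(9|\mathcal J|a)$, so $U<\infty$.*

*Proof.* (a) Put $Y=WC+(E_1,\dots,E_p)$. On (S3), $\|Y\|\le e^{2L}$. Since $Z=Y(I-Q)^{-1}$, the span of $Z_{F_J}$ is the image under $Y$ of a nonrandom subspace of dimension at most $L^2$.

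For a unit vector $x$ in that subspace, $V\in\mathcal S$ and $\eta<1/2$, the bound on the Gaussian density gives
$$\mathbb P\{\|(I-P_V)Yx\|\le2\eta\}\le(2\eta)^{\nu-L^9}.$$
Take a union bound over $V$, $J$ and an $\eta e^{-2L}$-net of such $x$, which has at most $(3e^{2L}/\eta)^{L^2}$ points. With $\eta=\exp(-L^K)$ and $K$ large, we get w.h.p.
$$\|(I-P_{\widehat V})z\|\ge\eta e^{-2L}\|z\|\quad\text{for all }z\in\mathrm{span}(Z_{F_J}).$$
So every $v\in\widehat V$ can be made orthogonal to $Z_{F_J}$ by adding a vector in $\widehat V^\perp$ of norm at most $e^{2L}\|v\|/\eta$. This bounds $H_J$.

Each addition to $\mathcal J$ at least doubles $\det\sum_{\mathcal J}H_J$. This determinant starts at one and its logarithm stays $\lesssim1$. Hence $|\mathcal J|\lesssim1$.

(b) The first inclusion is immediate. Let $v_0\in\mathcal C(a)$ and $v\in\mathcal E$. By construction, $H_J\preceq H:=\sum_{\mathcal J}H_{J'}$ for every $J$. The triangle inequality gives $(v-v_0)^\top H(v-v_0)\le4|\mathcal J|a$. Therefore $\sqrt{\Lambda_J(v)}\le\sqrt a+2\sqrt{|\mathcal J|a}$. ∎

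Fix $a'=L^K/\nu$ such that $9|\mathcal J|a\le a'$ w.h.p. From now on $\Psi=\Psi(\widehat V)$. By (S1),
$$y_j-\ell_j^\top Z_j=e_j+b_j-g_j,\qquad b_j=\theta_j+c_j^\top(w_0-W^\top\ell_j),\qquad g_j=\ell_j^\top E_j.$$
Define $B(v)=\sum_{j:\phi_j\le1}b_j(v)^2$.

If $\ell$ satisfies $Z_{F_{\{j\}}}^\top\ell=y_{F_{\{j\}}}$ and $P_{\widehat V}\ell=v$, then
$$\ell_j=(I-P_j)\ell,\qquad\frac{y_j-\ell_j^\top Z_j}{s_j}=\sqrt{\nu_j-2}\,\ell^\top\rho_j,\qquad b_j=\theta_j+c_j^\top(w_0-W^\top\ell)+\ell^\top f_j.\tag{S5}$$

The following lemma relates $B(v)$ to the true signal, although $\widehat V$ need not resemble the span of $W$.

**Lemma 4.** *(a) Suppose (S3) holds and $v\in\mathcal C(2a')$. Then $|b_j|\lesssim1$ whenever $\phi_j\le1$. Moreover, $\max_j|\theta_j|\lesssim\kappa$ and*
$$\sqrt\lambda\le\sqrt{B(v)}+\tilde O(\sqrt{1+\Psi}).$$

*(b) Under $H_0$, w.h.p. some $v\in\mathcal C(a)$ has $B(v)\lesssim\Psi$. This part holds without any bound on the loadings.*

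*Proof.* (a) For each gene $j$, consider the convex set
$$\{W^\top\ell:\ \|\ell\|^2\le2a',\ Z_{F_{\{j\}}}^\top\ell=y_{F_{\{j\}}},\ P_{\widehat V}\ell=v\}\subseteq\mathbb R^r.$$
Any $r+1$ of these sets intersect, by the definition of $\mathcal C(2a')$. Helly's theorem gives a common point $w$, and $\|w-w_0\|\lesssim1$ by (S3).

Put $\tilde\theta=\theta-C^\top(w-w_0)$. For each $j$, take an $\ell$ that represents $w$ in the $j$th set. Then (S1) and (S5) give
$$\tilde\theta_j=\ell^\top E_j-e_j=\tilde O(1),\qquad b_j-\tilde\theta_j=\ell^\top f_j=\tilde O(\sqrt{\phi_j}).$$
These imply the bounds on $b_j$ and $\theta_j$. At most $\Psi$ genes have $\phi_j>1$, so $\|\tilde\theta\|\le\sqrt{B(v)}+\tilde O(\sqrt\Psi)$. Now apply (S2) with $t=w-w_0$.

(b) For a gene set $F$, let $\mathcal X\subseteq\mathbb R^n$ be spanned by the centered columns of $(X_F,\widetilde W)$, and put $\beta=\|P_{\mathcal X}u\|^2$. Every $x\in\mathcal X$ satisfies
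$$u^\top x=\beta\,u^\top x+(O^\top P_{\mathcal X}u)^\top O^\top x.$$
So if $\beta<1$, the vector $\ell=O^\top P_{\mathcal X}u/(1-\beta)$ satisfies
$$Z_F^\top\ell=y_F,\qquad W^\top\ell=w_0,\qquad\|\ell\|^2=\beta/(1-\beta).$$

Under $H_0$ the rows of $(X,\widetilde W)$ are exchangeable. We may therefore treat group 1 as a uniformly random subset independent of them. For a unit vector $x\perp\mathbf 1$, $\sqrt Nu^\top x$ is the sum of the entries of $x$ over that subset. The membership indicators are negatively associated (Joag-Dev and Proschan, 1983). Hoeffding's lemma for the positive and negative parts of $x$, combined by Cauchy–Schwarz, gives $\mathbb P(\sqrt N|u^\top x|>t)\le2e^{-t^2}$.

Apply this with $t^2=2L^{12}$ to an orthonormal basis of each $\mathcal X$ with $|F|\le L^{11}$. W.h.p. all these sets have $\beta\le4L^{24}/n$, and hence $\|\ell\|^2\le a$.

Now consider, for $|J|\le r+1$, the convex sets
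$$\{P_{\widehat V}\ell:\ \|\ell\|^2\le a,\ Z_{F_J}^\top\ell=y_{F_J},\ W^\top\ell=w_0\}\subseteq\widehat V.$$
Any $\dim\widehat V+1$ of them involve at most $L^{11}$ genes, so they intersect. Helly's theorem gives a common point $v$, which lies in $\mathcal C(a)$. Since $\theta=0$, (S5) gives $b_j^2\le a\nu\phi_j$ for every $j$. ∎

It remains to control the noise in (3).

**Lemma 5.** *W.h.p., for all $v\in\mathcal C(a')$,*
$$U(v)=\|e\|^2+B(v)+\tilde O\big(n^{-1/8}\{\sqrt p+B(v)\}\big).$$

*Proof.* For each $V\in\mathcal S$, fix an $\exp(-L^K)$-net of its unit ball, with log-cardinality $\lesssim1$. Take $K$ large. By Lemma 3(a), (S3) and (S5), moving $v\in\mathcal C(a')$ to the nearest net point keeps it in $\mathcal C(2a')$ and changes $U(v)$ and $B(v)$ by at most one. So it suffices to treat net points in $\mathcal C(2a')$.

Define $\ell_j,s_j,b_j,g_j$ for every pair $(V,v)$ of a space in $\mathcal S$ and a point of its net. Let $\chi_j$ indicate that $\phi_j\le1$, $\|\ell_j\|^2\le2a'$ and $|b_j|\le L^K$, with $K$ as in Lemma 4(a). This indicator is predictable. On (S3), it equals $\mathbf 1\{\phi_j\le1\}$ when $V=\widehat V$ and $v\in\mathcal C(2a')$. Put $\psi(x)=\min(1/x,2)$ and $\omega_j=\psi(s_j^2)$.

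For fixed $V$, the event $s_j^2<1/2$ has conditional probability at most $e^{-\nu/K}$. The probability that it occurs for $k$ genes and some $V$ is thus at most $|\mathcal S|p^ke^{-k\nu/K}$. So w.h.p. it occurs for $\lesssim1$ genes. By (S5), each term of (3) is $\tilde O(1)$ on $\mathcal C(2a')$. Hence
$$U(v)=\|e\|^2+\sum_j\chi_j(D_{1j}+D_{2j})+\tilde O(1+\Psi),\tag{S6}$$
where
$$D_{1j}=\omega_j\{1+(b_j-g_j)^2\}-1-\|\ell_j\|^2,\qquad D_{2j}=(\omega_j-1)(e_j^2-1)+2\omega_je_j(b_j-g_j).$$

*The sum of the $D_{1j}$.* Fix $(V,v)$ and suppose $\chi_j=1$. Given $\mathcal F_{j-1}$, the variable $g_j$ is $N(0,\|\ell_j\|^2)$. It is independent of $s_j$ because $P_j\ell_j=0$. The Poisson representation gives
$$\mathbb E_{j-1}s_j^{-2}=\mathbb E\frac{\nu_j-2}{\nu_j-2+2\Pi}\in[1-2\phi_j,1].$$
Truncation at 2 changes this by at most $e^{-\nu/K}$. Therefore
$$\mathbb E_{j-1}D_{1j}=b_j^2+\tilde O(\phi_j+e^{-\nu/K}).$$

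The leading fluctuation of $D_{1j}$ does not depend on $(V,v)$, and we remove it before taking a union bound. Let $s_{0j}^2=\|E_j\|^2/(\nu-2)$ and $D_{0j}=\psi(s_{0j}^2)-1$. The $D_{0j}$ are i.i.d. and bounded by one, with mean $O(e^{-\nu/K})$ and variance $O(1/\nu)$. So w.h.p. $|\sum_jD_{0j}|\le n^{-1/8}\sqrt p$.

Put
$$\zeta_j=1+\big|\|E_j\|-\sqrt\nu\big|+\|(I-P_j)E_j\|+|f_j^\top E_j|/\|f_j\|,$$
omitting the last term if $f_j=0$. Expanding $\|f_j+P_jE_j\|^2$ shows that, when $\chi_j=1$,
$$|s_{0j}^2-1|\lesssim\frac{\zeta_j}{\sqrt\nu}+\frac{\zeta_j^2}\nu,\qquad|s_j^2-s_{0j}^2-\phi_j|\lesssim\frac{\zeta_j^2}{\nu}+\zeta_j\sqrt{\frac{\phi_j}\nu},\qquad|g_j|\lesssim\frac{\zeta_j}{\sqrt\nu}.\tag{S7}$$
The function $\psi$ is 4-Lipschitz. For $x>0$ and $\phi\ge0$ it also satisfies
$$|\psi(x+\phi)-\psi(x)-\psi(1+\phi)+1|\le16\phi|x-1|.$$
This follows from the bound on $\psi''$ when $x\ge1/2$, and from the Lipschitz bound otherwise.

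Consequently, $D_{1j}-D_{0j}$ differs from the predictable quantity $(1+b_j^2)/(1+\phi_j)-1-\|\ell_j\|^2$ by
$$\tilde O\Big(\zeta_j^2/\nu+\zeta_j\sqrt{(\phi_j+b_j^2)/\nu}\Big).$$
Apply Lemma 1 to $\chi_j(D_{1j}-D_{0j})$ with $\tau_j=\chi_j(\phi_j+b_j^2)$, over all pairs $(V,v)$. For $V=\widehat V$ and net points in $\mathcal C(2a')$, at most $\Psi$ indicators vanish. We obtain
$$\sum_j\chi_jD_{1j}=B(v)+\tilde O\big(\Psi+n^{-1/8}\{\sqrt p+B(v)\}\big).\tag{S8}$$

*The sum of the $D_{2j}$.* Condition on $\widetilde W$ and all the $E_j$, which fixes $\widehat V$, and reveal $e_1,e_2,\dots$ in order. For fixed $v$, the vector $\ell_j$ depends on $y$ only through $y_{S_j}$. So $\chi_j,\omega_j,b_j,g_j$ are predictable, and the $\chi_jD_{2j}$ are martingale differences. For $|t|\le1/8$, their conditional log moment generating functions are at most
$$Kt^2\chi_j\{(\omega_j-1)^2+g_j^2+b_j^2\}.$$

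Since $|\omega_j-1|\le1$, (S7) gives $(\omega_j-1)^2+g_j^2\lesssim\phi_j+\zeta_j^2/\nu$ when $\chi_j=1$. Lemma 1 shows that w.h.p. $\sum_j\zeta_j^2/\nu\lesssim p/\nu+\sqrt p$ for all $V\in\mathcal S$.

Take $t=\pm n^{1/8}p^{-1/2}$ in the exponential supermartingale. The union bound now runs only over the net of $\widehat V$. So w.h.p.
$$\sum_j\chi_jD_{2j}\lesssim\frac1{|t|}+|t|\Big\{\frac p\nu+\sqrt p+\Psi+B(v)\Big\}\lesssim n^{-1/8}\{\sqrt p+\Psi+B(v)\}.$$
Combining this with (S6), (S8) and Lemma 2 proves the lemma. ∎

**Proof of Theorem 1.** W.h.p., either $U=\infty$ or the minimum defining $U$ is attained in $\mathcal C(a')$. On that set, Lemmas 2 and 4(a) give $B(v)\ge\lambda-o(\sqrt p+\lambda)$. By Lemma 5, w.h.p.
$$U\ge\|e\|^2+\lambda-o(\sqrt p+\lambda).$$
Since $\|e\|^2\sim\chi_p^2$, part (b) follows.

Under $H_0$, Lemmas 2, 3(b) and 4(b) show that w.h.p. $U<\infty$ and some $v\in\mathcal E$ has $B(v)=o(\sqrt p)$. Lemma 5 then gives the matching upper bound, so
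$$U=\|e\|^2+o_P(\sqrt p).\tag{S9}$$
This proves part (a). ∎

**Proof of Theorem 2.** For i.i.d. rows, $X,\pi_1X,\dots,\pi_mX$ are exchangeable, which gives (a).

For (b), replacing $(r,\kappa)$ by $(r+1,2n\kappa)$ multiplies $L$ by at most three. The results above therefore apply to $T^*$ when $\gamma$ is small enough.

Let $\pi$ be a uniform permutation. Then $\pi X$ follows (2) under $H_0$ with $r+1$ confounders. The new confounder is the permuted group indicator, with loadings $\theta_j/\sqrt N$. The enlarged confounder rows are exchangeable, are independent of the permuted errors, and have mean squared norm at most $r+1$. We distinguish two cases.

Suppose $\max_j|\theta_j|\le n\kappa$. The enlarged loadings are then at most $2n\kappa$, so (S9) applies to $\pi X$. For two independent permutations, the corresponding vectors $e$ are, given the permutations, standard Gaussian with coordinatewise correlation equal to the inner product of the two permuted contrasts. This inner product has second moment $1/(n-1)$. Hence $(T^*(\pi_1X),T^*(\pi_2X))$ converges to a pair of independent standard normals.

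By the second-moment argument of Hoeffding (1952), the empirical distribution function of the $T^*(\pi_kX)$ converges to $\Phi$ in probability. The critical value therefore tends to $z_\alpha$, and Theorem 1(b) gives the claim.

Suppose instead that $\max_j|\theta_j|>n\kappa$. By Lemma 4(a), $T^*(X)=\infty$ w.h.p. Lemmas 3(b) and 4(b) need no bound on the loadings, and they show that $T^*(\pi X)<\infty$ w.h.p. So the permutation $p$-value tends to zero in probability. ∎

**Proof of Theorem 3.** Take $rd$ independent standard normal root genes, divided into blocks $S_1,\dots,S_r$ of size $d$. Add the genes
$$x_i=x_{S_i}^\top q_i+\kappa w_i+\epsilon_i\quad(i=1,\dots,r),\qquad x_0=\frac{\kappa}{\sqrt r}\sum_{i=1}^rw_i+\epsilon_0,$$
where $w_i$ now denotes the $i$th confounder and all errors have unit variance. Any remaining genes are isolated.

Under the null, all means are zero. Under the alternative, add $\sqrt{2\lambda_0}\,u$ to the data column of $x_0$. The combination $x_0-r^{-1/2}\sum_i(x_i-x_{S_i}^\top q_i)$ has variance 2, so $\lambda\ge\lambda_0$ for every $q=(q_1,\dots,q_r)$.

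Give $q$ the prior $N(0,t^2I)$ under both hypotheses. Condition on the $n\times rd$ matrix $A$ of root data, and put $\dot q=-\sqrt{2r\lambda_0}\,A^+u$. Shift $q$ by $\dot q$, and shift the $i$th confounder column by $-A_{S_i}\dot q_i/\kappa$. This leaves the columns of $x_1,\dots,x_r$ unchanged and adds $\sqrt{2\lambda_0}\,u$ to the column of $x_0$. It therefore turns the null mixture into the alternative mixture.

The shifted variables are independent Gaussians. So the conditional total variation distance between the mixtures is at most
$$\|\dot q\|/t+\|A\|\,\|\dot q\|/\kappa.$$
Since $rd\ge2n$, w.h.p. $\|A\|\,\|A^+\|\le10$. Letting $t\to\infty$ bounds the unconditional distance by $10\sqrt{2r\lambda_0}/\kappa+o(1)=o(1)$. The average power of any level-$\alpha$ test under the prior is thus at most $\alpha+o(1)$, and so is its worst-case power. ∎

## References

Aoshima, M. and Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. *Statistica Sinica*, 28, 43–62.

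Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 97–114.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica*, 6, 311–329.

Bhaskara, A., Ruwanpathirana, A. K. and Wijewardena, M. (2021). Additive error guarantees for weighted low rank approximation. *Proceedings of the 38th International Conference on Machine Learning*.

Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Annals of Statistics*, 40, 1935–1967.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*, 38, 808–835.

Drton, M., Fox, C., Käufl, A. and Pouliot, G. (2019). The maximum likelihood threshold of a path diagram. *Annals of Statistics*, 47, 1536–1553.

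Frot, B., Nandy, P. and Maathuis, M. H. (2019). Robust causal structure learning with some hidden variables. *Journal of the Royal Statistical Society B*, 81, 459–487.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics*, 23, 169–192.

Jacob, L., Neuvial, P. and Dudoit, S. (2012). More power via graph-structured tests for differential expression of gene networks. *Annals of Applied Statistics*, 6, 561–600.

Jin, J. and Wang, Y. (2021). T2-DAG: a powerful test for differentially expressed gene pathways via graph-informed structural equation modeling. arXiv:2105.07570.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics*, 11, 286–295.

Leek, J. T. and Storey, J. D. (2007). Capturing heterogeneity in gene expression studies by surrogate variable analysis. *PLoS Genetics*, 3, e161.

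Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd edition. Springer.

Li, J., Qiu, Y. and Li, L. (2017). A neighborhood-assisted Hotelling's $T^2$ test for high-dimensional means. arXiv:1712.01798.

Ma, Y., Lan, W. and Wang, H. (2015). A high dimensional two-sample test under a low dimensional factor structure. *Journal of Multivariate Analysis*, 140, 162–170.

Moré, J. J. and Sorensen, D. C. (1983). Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 4, 553–572.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Annals of Statistics*, 45, 1863–1894.

Wang, P. (2026). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

Wang, R. and Xu, X. (2018). On two-sample mean tests under spiked covariances. *Journal of Multivariate Analysis*, 167, 225–249.

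Yang, S., Zheng, S. and Li, R. (2024). A new test for high-dimensional two-sample mean problems with consideration of correlation structure. *Annals of Statistics*, 52, 2217–2240.
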